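# Matching $j$-WL with $j$ Connected Components: Multisets versus Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order graph neural networks are usually measured against the Weisfeiler-Leman test $j$-WL, which colors ordered $j$-tuples of nodes. Zhao, Härtel, Shah and Akoglu introduced a cheaper hierarchy that colors sets of at most $k$ nodes inducing at most $c$ connected components. They showed that unordered tests separate *some* graphs beyond each WL level. We ask when a sparse unordered test separates *every* pair that $j$-WL separates. If nodes may repeat, we determine the number of components exactly and the size up to a factor $O(\log^2 j)$. For $j\ge3$, no size suffices when $c<j$. When $c=j$, size $O(j\log^3 j)$ suffices on all graphs and size $\Omega(j\log j)$ is necessary. If nodes may not repeat, then $c=j$ forces size $\Omega(j^{5/4})$. Sparse sets are therefore polynomially weaker than sparse multisets.

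## 1 Introduction

Message passing networks cannot separate graphs that color refinement fails to separate [2, 3]. Networks modeled on $j$-WL go further, but they maintain a representation for each of the $n^j$ tuples of an $n$-node graph.

Zhao et al. [1] reduce this cost in three steps. They forget the order of a tuple, discard repeated nodes, and keep only sets with few connected components. The result is $(k,c)(\le)$-SetWL. Their main evidence for its strength concerns the first step: for every $k\ge3$, some pair of graphs is separated by $k$-MultisetWL but not by $(k-1)$-WL [1, Theorem 2]. They conjecture that the second step loses nothing, and they prove that the final hierarchy is monotone in $k$ and $c$ [1, Theorem 5]. These statements do not say which $k$ and $c$, if any, retain the full power of a given WL level.

**Present Work.** We replace separation on one pair by a guarantee on all pairs, with the sparsity constraint in force. **First**, we prove that multisets of size $O(j\log^3 j)$ with only $j$ components distinguish everything that $j$-WL does (Sec. 3.2). **Second**, we show that $j$ components are optimal and that this size is nearly optimal. In particular, linear size is impossible with $j+o(j)$ components (Sec. 3.3). **Third**, we show that sets with $j$ components need size $\Omega(j^{5/4})$. So the equivalence of sets and multisets, conjectured in [1] without a bound on components, fails once such a bound is imposed (Sec. 3.4).

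## 2 Related Work

**Sparse and unordered tests.** The closest work is [1]. Set-based networks appear earlier in [3]. Morris et al. [4] independently bound the number of components of *ordered* tuples and separate several levels of the resulting hierarchy. Zhou and Zhang [5] characterize many tuple-based variants by homomorphism counts. For pairs, the loss caused by symmetrizing the refinement is studied through Jordan schemes [6]. We know of no earlier simulation of $j$-WL by an unordered test with $j$ components, and of no superlinear lower bound for one.

**Lower bound constructions.** We build on the parity graphs of Cai, Fürer and Immerman (CFI) [7]. Moving the parity defect along unblocked paths follows Dawar and Richerby [8], and sweeping a grid-like base graph goes back to Fürer [9]. Dawar and Wilsenach [10] combine CFI graphs with the parity of permutations in a different game, where Duplicator's bijections are restricted.

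**Breaking symmetry.** Our simulation uses stabilizer chains and a random-subset estimate. That estimate is the one behind the motion lemma of Russell and Sundaram [11].

## 3 A sparse unordered isomorphism test: $(k,c)$-MultisetWL

We define the tests (Sec. 3.1), give the simulation (Sec. 3.2), and then prove lower bounds for multisets (Sec. 3.3) and sets (Sec. 3.4). The proofs are in Appendix A.

**Notation:** Graphs are finite, simple and node-colored, and isomorphisms preserve colors. Logarithms are binary and $[n]=\{1,\dots,n\}$. A multiset of nodes is a function $M:V(G)\to\mathbb N$, of size $\sum_u M(u)$. We write $G[M]$ for the subgraph induced by its support, with each node additionally colored by its multiplicity. A test *subsumes* another if it distinguishes every pair of graphs that the other distinguishes.

### 3.1 Preliminaries: Refinement on Sets and Multisets

We index $j$-WL as in [1], so that it corresponds to the game with $j$ pebbles (Appendix A.1).

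Fix $1\le c\le k$. A multiset $M$ is *admissible* if its size is at most $k$ and $G[M]$ has at most $c$ components. Two admissible multisets are *neighbors* if they differ by one copy of one node. The test **$(k,c)$-MultisetWL** colors each admissible $M$ by the isomorphism type of $G[M]$. It then repeatedly refines each color by the multiset of the neighbors' colors, and compares the stable histograms.

The test **$(k,c)$-SetWL** does the same using only sets. This is $(k,c)(\le)$-SetWL in the form implemented in [1, Sec. 4.1]. The additional two-step aggregate used there is a function of the stable color, so it does not change the stable partition. Sets form a union of initial color classes, so the multiset test subsumes the set test.

For graphs $G,H$, write $M\sim M'$ if two admissible multisets, each in either graph, have the same stable color. Then

$$G,H\text{ are not distinguished}\iff \emptyset_G\sim\emptyset_H. \tag{1}$$

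Indeed, every nonempty admissible multiset has a smaller neighbor: delete a repeated copy, or a node of degree at most one in a spanning forest. Double counting the edges between classes then determines all class sizes, level by level, from the class of $\emptyset$.

Omitting $\emptyset$, as [1] does, makes no difference. If the histograms agree without it, giving both empty sets one new color preserves stability.

### 3.2 From $j$-WL to $(k,c)$-MultisetWL: Recovering the Order

**Theorem 1.** *Let $j\ge2$, $c\ge j$ and $k\ge 88\,j\lceil2\log j\rceil^3$. Then $(k,c)$-MultisetWL subsumes $j$-WL.*

Giving the $j$ entries of a tuple distinct multiplicities would require quadratic size. Instead we give them all the same label and attach $O(j\log j)$ further nodes in labeled layers. Each layer shrinks the automorphism group of the labeled subgraph, until every remaining automorphism extends to the whole graph. Every added node is adjacent to an earlier one, so no new component appears.

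### 3.3 From Sufficiency to Necessity: Components and Size

**Theorem 2.** *Let $j\ge3$ and $c<j$. For every $k$, some pair of graphs is distinguished by $j$-WL but not by $(k,c)$-MultisetWL.*

**Theorem 3.** *Let $3\le j\le c\le k$ and $\rho=j/(c-j+1)$. If $(k,c)$-MultisetWL subsumes $j$-WL, then $k\ge \frac1{120}\,j\log\rho$.*

Thus, for $j\ge3$, some size suffices if and only if $c\ge j$. At $c=j$, the least such size lies between $\Omega(j\log j)$ and $O(j\log^3 j)$.

### 3.4 From Multisets to Sets: The Cost of Losing Repetition

**Theorem 4.** *Let $3\le j\le c\le k$ and $\rho=j/(c-j+1)$. If $(k,c)$-SetWL subsumes $j$-WL, then $k\ge \frac1{120}\,j\rho^{1/4}$.*

Theorems 3 and 4 use the same graphs. To distinguish them, a test must remember the signs of permutations of many interchangeable lanes, while spending one component on each lane. An unordered test can do this only if the components have different shapes. Each component sits at a junction of four long paths. At such a junction there are $O(r^4)$ connected sets of size at most $r$, and $2^{O(r)}$ connected multisets.

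Combining Theorems 1 and 4 at $j=c$ gives the following.

**Corollary 4.1.** *If $88\,c\lceil2\log c\rceil^3\le k<c^{5/4}/120$, then $(k,c)$-SetWL is strictly weaker than $(k,c)$-MultisetWL. This range is nonempty for all large $c$.*

## 4 Consequences for the network: $(k,c)(\le)$-SetGNN

Consider either network of [1], parallel or sequential, with any weights. By induction over the updates, the embedding of a set is a function of its stable color. Hence Theorems 2 and 4 apply at every depth and width. For example, no model with $c\le2$ subsumes 3-WL, however large $k$ is.

## 5 Conclusion

With the least possible number of components, dropping order costs between $\Omega(\log j)$ and $O(\log^3 j)$ times the size. Dropping repetition as well costs at least a polynomial factor. The size bounds are asymptotic, and their constants are not optimized. We prove no upper bound for sets, and we do not decide whether sets and multisets are equivalent when $c=k$.

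## References

[1] L. Zhao, L. Härtel, N. Shah, L. Akoglu. A practical, progressively-expressive GNN. NeurIPS 2022. arXiv:2210.09521.

[2] K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? ICLR 2019.

[3] C. Morris et al. Weisfeiler and Leman go neural: Higher-order graph neural networks. AAAI 2019.

[4] C. Morris, G. Rattan, S. Kiefer, S. Ravanbakhsh. SpeqNets: Sparsity-aware permutation-equivariant graph networks. ICML 2022. arXiv:2203.13913.

[5] J. Zhou, M. Zhang. Fine-grained expressive power of Weisfeiler-Leman: A homomorphism counting perspective. arXiv:2410.03517.

[6] M. Muzychuk, S. Reichard, M. Klin. On Jordan schemes. arXiv:1912.04551.

[7] J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. Combinatorica 12, 1992.

[8] A. Dawar, D. Richerby. The power of counting logics on restricted classes of finite structures. CSL 2007.

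[9] M. Fürer. Weisfeiler-Lehman refinement requires at least a linear number of iterations. ICALP 2001.

[10] A. Dawar, G. Wilsenach. Lower bounds for symmetric circuits for the determinant. arXiv:2107.10986.

[11] A. Russell, R. Sundaram. A note on the asymptotics and computational complexity of graph distinguishability. Electronic Journal of Combinatorics 5, 1998.

[12] L. Hella. Logical hierarchies in PTIME. Information and Computation 129, 1996.

[13] M. Grohe. The logic of graph neural networks. LICS 2021.

## A Appendix

### A.1 The Pebble Game for $j$-WL

The game is played on $G,H$ with $j$ pairs of pebbles, initially off the board. In each round Spoiler lifts a pair, Duplicator names a bijection $f:V(G)\to V(H)$, and Spoiler places the pair on some $x$ and its *answer* $f(x)$. Spoiler wins if no bijection exists or the pebbles fail to define a partial isomorphism. For $j\ge2$, Spoiler has a winning strategy if and only if $j$-WL distinguishes $G$ and $H$ [7, 12, 13].

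For $j\ge3$ we use the following **walk rule**. If two pebbled nodes of $G$ are joined by a walk, then their answers must be joined by a walk with the same color sequence. Otherwise Spoiler keeps one end pebbled, advances two pebbles along the walk from the other end, and wins.

### A.2 Proof of Theorem 1

Put $d=\lceil2\log j\rceil$ and $K=11jd^3$, so that $k\ge8K$. A *class* means a class of $\sim$. Objects below may lie in either input graph.

**Lemma 1.** *Fix multiplicities $a\ne b$ and a class $\kappa$. The number of ways to turn an admissible $M$ into a member of $\kappa$, by changing one node's multiplicity from $a$ to $b$, depends only on the class of $M$.*

*Proof.* We use induction on $|a-b|$. For $|a-b|=1$ this follows from stability, because the multiplicities occurring in a neighbor reveal which change was made.

Otherwise choose $e$ strictly between $a$ and $b$. Consider two kinds of two-step changes ending in $\kappa$:

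1. some node goes from $a$ to $e$, and then some node goes from $e$ to $b$;
2. some node goes from $e$ to $b$, and then some node goes from $a$ to $e$.

The intermediate multiset is always admissible. Its size lies between the initial and final sizes, and at most one of the two steps changes the support. By induction, both counts depend only on the class of $M$.

Changes of the second kind involve two distinct nodes. Reversing their steps gives exactly the changes of the first kind that involve distinct nodes. The difference of the two counts is therefore the desired number. ∎

**Frames.** A *labeling* is a function $L:V(G)\to\mathbb N$. Its *core* is $L^{-1}(1)$ and its *cost* is $\sum_uL(u)^2$. The *trace* of a node outside $\operatorname{supp}L$ is its set of neighbors in $\operatorname{supp}L$. We call $L$ a *frame* if:

- **(F1)** its core has at most $j$ nodes and its cost is at most $K$;
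- **(F2)** every component of $G[L]$ meets the core;
- **(F3)** every automorphism of $G[L]$ maps every trace onto itself.

By (F3), every automorphism of a frame extends by the identity to an automorphism of $G$.

**Lemma 2.** *Every set $X$ of at most $j$ nodes is the core of a frame.*

*Proof.* Let $L_1$ be the indicator of $X$. Given $L_r$, let $\Lambda_r=\operatorname{Aut}(G[L_r])$, let $A_r$ be the subgroup fixing all traces, and put $\lambda_r=\log[\Lambda_r:A_r]$. Then $\lambda_1\le j\log j$. We stop when $\lambda_r=0$, which is (F3).

Otherwise, choose outside nodes $w_1,\dots,w_m$ with traces $T_1,\dots,T_m$ as follows. Each $T_i$ is moved by some element of $\Lambda_r$ that fixes $T_1,\dots,T_{i-1}$, and we continue until the common stabilizer is $A_r$. The traces are distinct and nonempty, and $m\le\lambda_r$. We will see that the $\lambda_r$ decrease, so $m<j^2\le2^d$.

For $I\subseteq[m]$, let $\Lambda(I)\le\Lambda_r$ be the stabilizer of the family $\{T_i:i\in I\}$. Choose $I^*$ maximizing the index, and put $g=\log[\Lambda_r:\Lambda(I^*)]$. We claim

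$$g\ge\lambda_r/d\qquad\text{and}\qquad g\ge m/5. \tag{2}$$

For the first bound, let $I_b$ consist of the $i\in[m]$ whose $b$-th binary digit is $1$. An element of $\Lambda(I_1)\cap\dots\cap\Lambda(I_d)$ fixes every $T_i$, so this intersection is $A_r$. The index of an intersection is at most the product of the indices. Hence $\lambda_r\le dg$.

For the second bound, choose $I\subseteq[m]$ and $\sigma\in\Lambda_r$ uniformly and independently. Suppose $\sigma$ moves $u$ of the $T_i$. A $\sigma$-invariant subfamily is a union of cycles contained in the list, and there are at most $m-u/2$ such cycles. So, given $\sigma$, we have $\sigma\in\Lambda(I)$ with probability at most $2^{-u/2}$.

Conditioned on the images of the earlier traces, $\sigma(T_i)$ is uniform on a set with at least two elements. So $T_i$ is moved with conditional probability at least $1/2$, and

$$\Pr[\sigma\in\Lambda(I)]\le\Big(\frac{1+2^{-1/2}}2\Big)^m\le2^{-m/5}.$$

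Some $\Lambda(I)$ therefore has index at least $2^{m/5}$. This proves (2).

Define $L_{r+1}$ by giving label $r+1$ to the nodes $w_i$ with $i\in I^*$. Their traces are nonempty, so (F2) persists. Their traces are distinct, so restriction embeds $\Lambda_{r+1}$ in $\Lambda(I^*)$. Extension by the identity embeds $A_r$ in $A_{r+1}$. Thus $\lambda_{r+1}\le\lambda_r-g$.

By (2), $\lambda_{r+1}\le(1-1/d)\lambda_r$, and at most $5(\lambda_r-\lambda_{r+1})$ nodes get label $r+1$. The process stops, since the integer $2^{\lambda_r}$ strictly decreases. Summation by parts bounds the final cost by

$$j+5\sum_{r\ge1}(r+1)^2(\lambda_r-\lambda_{r+1})\le j+20\sum_{r\ge1}r\lambda_r\le j+20\lambda_1d^2\le K.\qquad∎$$

**Storing two frames.** Let $\langle a,b\rangle=(a+b)(a+b+1)/2+b$. This is a bijection $\mathbb N^2\to\mathbb N$ with $\langle0,0\rangle=0$ and $\langle a,b\rangle\le4(a^2+b^2)$. Applying it nodewise turns two labelings into one multiset $\langle L,P\rangle$. Write $L\approx L'$ for $\langle L,0\rangle\sim\langle L',0\rangle$.

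**Lemma 3.** *If $L$ is a frame and $L\approx L'$, then $L'$ is a frame.*

*Proof.* Conditions (F1) and (F2) depend only on the isomorphism type. For (F3), let $w'$ have a nonempty trace on $L'$. Changing its multiplicity from $0$ to $\langle0,1\rangle$ gives an admissible multiset. By Lemma 1, the same change at some $w\notin\operatorname{supp}L$ gives an equivalent multiset. So some isomorphism from $L$ to $L'$ carries the trace of $w$ to that of $w'$. The former trace is invariant under all automorphisms, and hence so is the latter. ∎

Call two frames in the same graph *compatible* if their cores together contain at most $j$ nodes.

**Lemma 4.** *Let $L\approx L'$ be frames, and let $\theta$ be any isomorphism between their labeled subgraphs. There is a bijection $P\mapsto P'$, from the frames compatible with $L$ to those compatible with $L'$, such that $P\approx P'$ and $\theta$ extends to an isomorphism from $\langle L,P\rangle$ to $\langle L',P'\rangle$.*

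*Proof. Step 1: writing.* Let $P$ be compatible with $L$. Starting from $\langle L,0\rangle$, write the entries of $P$ one node at a time. Begin with the core of $P$, and afterwards always choose a node adjacent to one already written. This is possible by (F2). At every stage each component meets one of the two cores, and the size is at most $8K$. So all stages are admissible. In the same way we can pass from $\langle0,P\rangle$ to $\langle L,P\rangle$.

*Step 2: erasing.* Suppose also that $\langle L,P\rangle\sim\langle L^*,P^*\rangle$. Erase $L$ by reversing the second sequence of Step 1. Then replace each nonzero $\langle0,b\rangle$ by $\langle b,0\rangle$, one node at a time. All stages are admissible, so Lemma 1 lets us match every change on the other side. The matching sequence exhausts the entries of each kind, so it ends at $\langle P^*,0\rangle$. Thus $P\approx P^*$. By Lemma 3, $P^*$ is a frame, and the union of the cores has the same size on both sides.

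*Step 3: counting.* Fix a class $\kappa$ containing $\langle L,P\rangle$ for a frame $P$ compatible with $L$. The case with $L'$ in place of $L$ is symmetric. Put

$$\mathcal P=\{Q:\langle L,Q\rangle\in\kappa\},\qquad \mathcal P'=\{Q':\langle L',Q'\rangle\in\kappa\}.$$

By Step 2, these sets consist of mutually equivalent frames, compatible with $L$ and $L'$ respectively.

Count the sequences of admissible multisets from $\langle L,0\rangle$ into $\kappa$ in which each step changes some $\langle a,0\rangle$ to $\langle a,b\rangle$ with $b\ge1$. The number ending at a given member of $\kappa$ depends only on its isomorphism type. Call this number $w$; it is positive by Step 1. By Lemma 1, the total count is the same from $\langle L',0\rangle$. Hence $w|\mathcal P|=w|\mathcal P'|$.

*Step 4: respecting $\theta$.* Put $Q_1,Q_2\in\mathcal P$ in the same *part* if some isomorphism from $\langle L,Q_1\rangle$ to $\langle L,Q_2\rangle$ fixes $\operatorname{supp}L$ pointwise. Any two members of $\kappa$ are isomorphic, and the automorphisms of $L$ extend to the whole graph. These extensions therefore permute the parts transitively, so all parts have equal size. The same holds for $\mathcal P'$.

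Given $Q\in\mathcal P$, take an isomorphism from $\langle L,Q\rangle$ to any $\langle L',Q'\rangle$ in $\kappa$. After composing it with a suitable extended automorphism of $L'$, which may change $Q'$, it extends $\theta$. The same argument works in reverse, so $\theta$ induces a bijection between the parts of $\mathcal P$ and those of $\mathcal P'$. Corresponding parts have equal size by Step 3. Match their members arbitrarily, for every $\kappa$. ∎

**Main proof.** Let $v$ be a tuple of at most $j$ distinct nodes, and let $P$ be a frame whose core is the set of entries of $v$. The *signature* of $(P,v)$ consists of the class of $\langle P,0\rangle$ and the isomorphism type of the labeled subgraph with the entries of $v$ individually marked. Let $F(v)$ be the multiset of signatures of all such frames. It is nonempty by Lemma 2.

Suppose $F(v)$ and $F(v')$ share a signature. This gives frames $L\approx L'$ and an isomorphism $\theta$ with $\theta(v)=v'$. Apply Lemma 4 to the frames whose core is that of $L$, that core minus one node, or that core plus one node. We obtain:

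1. $F(v)=F(v')$;
2. equality persists after deleting corresponding entries;
3. if $v$ has fewer than $j$ entries, then $\biguplus_{x\notin v}F(v,x)=\biguplus_{x'\notin v'}F(v',x')$.

By item 1, any two of the nonempty multisets $F(\cdot)$ are equal or disjoint. So item 3 yields a bijection $x\mapsto x'$ with $F(v,x)=F(v',x')$.

Now assume that the test does not distinguish $G$ and $H$. By (1), the two empty tuples have the same $F$. Duplicator maintains $F(v)=F(v')$ for the tuples of distinct pebbled nodes. She uses item 2 when a pebble is lifted. She then plays the bijection above, extended by $v\mapsto v'$. Every such position is a partial isomorphism, so $j$-WL does not distinguish $G$ and $H$. ∎

### A.3 CFI Graphs with Long Wires

Let $B$ be a connected loopless multigraph. Each vertex $p$ of $B$ is a *site* that *reads* its incident edges. We also allow *pair sites*, each of which reads two specified edges. For $\eta:V(B)\to\mathbb F_2$, define $G_\eta$ as follows.

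- Each site $p$ has a set $D_p$ of *assignment nodes*, which are maps from the edges it reads to $\mathbb F_2$. At a vertex we take the maps with sum $\eta(p)$. At a pair site we take all four maps.
- Each edge $e$ and bit $b$ has a *wire* $W_e^b$. It consists of a center and one *leg* for each site $p$ reading $e$. A leg is a path of $k$ further nodes leaving the center. Its tip is adjacent to those $\alpha\in D_p$ with $\alpha(e)=b$.

Assignment nodes are colored by their site. Wire nodes are colored by their edge, the site of their leg, and their distance from the center. Colors do not record $b$.

For $F\subseteq E(B)$, the *flip* $\tau_F$ exchanges the two wires of each $e\in F$ and changes the value of $e$ in all assignments. It is an isomorphism $G_\eta\to G_{\eta+\partial F}$, where $\partial F$ indicates the vertices of odd degree in $F$. Write $G$ for the graph with $\eta=0$, and $G_p$ for the graph whose $\eta$ is the indicator of $p$. All $G_p$ are isomorphic. Let $H$ be one of them.

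A node *blocks* $e$ if it lies on a wire of $e$ or is an assignment node at a site reading $e$. The flip $\tau_F$ fixes every node that blocks no edge of $F$.

Consider a connected set of at most $k$ nodes. If it meets $D_p$, then it lies within $D_p$ and the legs ending there, and we say that it is *at* $p$. If it contains no assignment node, then it blocks at most one edge.

Finally, select a nonempty set of vertices $p$ of $B$, with pairwise disjoint *guards* $\Gamma_p\supseteq D_p$ that are unions of color classes. A selected $p$ is *free* for a multiset $M$ of $G$ if $M$ avoids $\Gamma_p$. In that case $G[M]=G_p[M]$.

**Lemma 5.** *For either test, suppose that every admissible $M$ in $G$ satisfies:*

*(i) if $p,p'$ are free, some isomorphism $G_{p'}\to G_p$ maps $M$ to itself;*

*(ii) if $p$ is the only free vertex, no extension of $M$ by a node of $\Gamma_p$ is admissible, in $G$ or in $G_p$.*

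*Then the test does not distinguish $G$ and $H$.*

*Proof.* Relate $M$ to $\varphi(M)$ whenever $p$ is free for $M$ and $\varphi:G_p\to H$ is an isomorphism. Related multisets are isomorphic, and the empty multisets are related. By (1) and induction on refinement rounds, it suffices to match their neighbors bijectively within this relation.

Match $M-x$ with $\varphi(M-x)$. For additions, treat each color class $X$ separately. Suppose $X$ avoids the guard of some free $p'$. By (i), there is an isomorphism $\varphi':G_{p'}\to H$ with $\varphi'(M)=\varphi(M)$. Match $M+x$ with $\varphi'(M+x)$ for $x\in X$. This preserves admissibility, and $p'$ stays free.

Otherwise $p$ is the only free vertex and $X\subseteq\Gamma_p$. By (ii), there is nothing to match. ∎

### A.4 Proof of Theorem 2

Let $B$ be $K_j$ with every edge doubled, and use no pair sites. Spoiler pebbles the zero assignment at each vertex of $G$. The answers have odd total parity, so two of them disagree on a common edge. The corresponding zero assignments are joined through a wire of that edge, whereas the answers are not. Spoiler wins by the walk rule.

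For the lower bound, select all vertices and put $\Gamma_p=D_p$. Suppose that $M$ leaves $u\ge1$ vertices free. The other vertices use at least $j-u$ components, and these block no edge between free vertices. At most $u-1$ components remain, each blocking at most one edge.

If $u\ge2$, the doubled $K_u$ has edge connectivity $2(u-1)$, so its unblocked edges connect all free vertices. Flipping a path gives (i). If $u=1$, then $M$ already has $j-1\ge c$ components, none adjacent to the free $D_p$. This gives (ii), and Lemma 5 applies. ∎

### A.5 Proof of Theorems 3 and 4

If $\rho<1600$, both bounds follow from $k\ge j$. Assume $\rho\ge1600$, and put

$$N=j-5,\qquad n=2(c-j+5),\qquad a=\lfloor N/n\rfloor,\qquad m=k+2.$$

Since $n\le10(c-j+1)$, we have

$$c=N+n/2,\qquad a\ge\rho/20,\qquad an\ge N/2\ge j/3. \tag{3}$$

**The graphs.** Divide $N$ *lanes* into $n$ *bundles*, where bundle $\beta$ has $a_\beta\ge a$ lanes. Each lane consists of two *rows*. The base graph $B$ and its pair sites are as follows.

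- Each row is a path with one vertex in each column $t\in[m]$. Its edge between columns $t$ and $t+1$ lies in *gap* $t$.
- Column $t$ has a *hub* $h_t$, adjacent to a *subhub* $h_{t,\beta}$ for each bundle. This subhub is adjacent to all row vertices of bundle $\beta$ in column $t$.
- Each bundle has a *sign edge* $s_\beta=h_{1,\beta}h_{m,\beta}$.
- For each lane and gap, a pair site reads the lane's two row edges in that gap.

Form $G_\eta$ as in A.3, and add the following nodes for every bundle $\beta$.

- For each lane $i\in[a_\beta]$, add a node $y_{\beta,i}$. Both wires of the first edge of its first row get an additional leg, with tip adjacent to $y_{\beta,i}$.
- For each permutation $\pi$ of $[a_\beta]$, add an *order node* $o_{\beta,\pi}$. For each $q\in[a_\beta]$, join it to $y_{\beta,\pi(q)}$ by a path with $k$ inner nodes. Color these by $\beta$, $q$ and their position.
- If $\pi$ has parity $b$, give $W_{s_\beta}^b$ an additional leg, with tip adjacent to $o_{\beta,\pi}$.

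Color the other new nodes by their role, bundle and position. Then **erase the lane index from all colors**. No color records a lane, a bit or a permutation.

The flips $\tau_F$ remain isomorphisms when $F$ contains no sign edge. Since $B$ is connected without its sign edges, all $G_p$ are still isomorphic. The description of small connected sets in A.3 and the proof of Lemma 5 remain valid.

There is one further kind of isomorphism. For a transposition $\sigma$ of two lanes in bundle $\beta$, let $\hat\sigma$ exchange these lanes, flip $s_\beta$, and send each $o_{\beta,\pi}$, with its paths and leg, to $o_{\beta,\sigma\pi}$. If $\eta$ is supported on hubs, then $\hat\sigma$ is an isomorphism $G_\eta\to G_{\eta+\partial\{s_\beta\}}$.

**Lemma 6.** *$j$-WL distinguishes $G$ and $H$.*

*Proof.* To pebble a site means to pebble its zero assignment in $G$. Spoiler processes the columns $t=1,\dots,m$ in turn. During column $t$ he keeps a pebble on $h_t$ and treats each bundle $\beta$ as follows.

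1. He pebbles $h_{t,\beta}$. If $t\in\{1,m\}$, he also pebbles $o_{\beta,\mathrm{id}}$.
2. For each lane in turn, he pebbles its two row vertices in column $t$ and, if $t<m$, its pair site in gap $t$. He then lifts the two row pebbles and, if $t>1$, the lane's pebble in gap $t-1$.
3. He lifts the pebbles placed in step 1.

This uses at most $N+5=j$ pebbles. Suppose that Duplicator always obeys the walk rule. Whenever two pebbled sites read a common edge, the answers then read a common edge of the same color and agree on it.

Let $o_{\beta,\pi_\beta}$ be her answer to the order node in column 1. The walk through its $q$-th path forces the first pair site of lane $q$ to be answered in lane $\pi_\beta(q)$. By agreement along the rows, every site of lane $q$ is answered in that lane.

In column $m$, consider the walk from the order node through its $q$-th path, and then along the first row of lane $q$ to the pebbled pair site in gap $m-1$. After reaching a node $y_{\beta,i}$, any walk with these colors stays in lane $i$. So the order node must again be answered by $o_{\beta,\pi_\beta}$. Consequently, the answers at both ends of $s_\beta$ assign it the parity of $\pi_\beta$.

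Every vertex site of $H$ has now received exactly one answer, and every edge has the same value at both ends. The sum of all these values is $0$. But the parities of the vertex sites of $H$ sum to $1$, a contradiction. ∎

**Lemma 7.** *The set test does not distinguish $G$ and $H$ if $k\le\frac{an}4(a/32)^{1/4}$. The multiset test does not distinguish them if $k\le\frac{an}{20}\log(a/2)$.*

*Proof.* We apply Lemma 5 to the hubs. The guard of $h_t$ consists of the assignment nodes at all vertices of column $t$ and the wires of all edges within that column. There are $k+2$ columns, so at least two are always free, and (ii) holds vacuously.

To prove (i), let $M$ be admissible and let $h_t,h_{t'}$ be free. No edge within these two columns is blocked. It suffices to find an unblocked path between the hubs that avoids sign edges, since its flip fixes $M$. Such a path exists if some row has no blocked edge. So assume that every row has one.

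The *territory* of bundle $\beta$ consists of all nodes constructed for that bundle, except the wires between hubs and subhubs. A component of $M$ meets at most one territory. It blocks edges of at most two rows, and it can block two only if it is at a pair site.

Thus the territory of $\beta$ meets at least $a_\beta$ components. Call $\beta$ *tight* if it meets exactly $a_\beta$. These components are then at pair sites, one in each lane. By (3), at least $n/2$ bundles are tight. The *shape* of a component in a tight bundle is that component, including multiplicities, with its lane index erased.

*Case 1: a tight bundle has components in different gaps $g<g'$.* The lane blocked at $g'$ connects the subhubs in columns $1,\dots,g'$. The lane blocked at $g$ connects those in columns $g+1,\dots,m$. These ranges overlap, so the required path exists.

*Case 2: a tight bundle $\beta$ has all its components in one gap $g$, and two have the same shape.* Unblocked edges connect its subhubs on each side of the gap. If $t,t'$ lie on the same side, the required path exists.

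Otherwise assume $t\le g<t'$. Let $F$ consist of unblocked paths from $h_t$ to $h_{1,\beta}$ and from $h_{m,\beta}$ to $h_{t'}$, each staying on its own side. Let $\sigma$ exchange the two lanes with equal shapes. The map $\hat\sigma$ exchanges their components and fixes all other components. Hence $\tau_F\hat\sigma$ maps $M$ to itself. The parity changes at the ends of $s_\beta$ cancel, so this map is an isomorphism $G_{h_{t'}}\to G_{h_t}$. This proves (i).

*Case 3: in every tight bundle, the components lie in one gap and have distinct shapes.* We show that $M$ is then too large.

A connected set at a pair site is determined by a subset of its four assignment nodes and by four leg segments starting at the tips. So there are at most $16r^4$ set shapes of size at most $r$. Take $r=\lfloor(a/32)^{1/4}\rfloor$. At most $a/2$ shapes are this small, so every tight bundle has at least $a/2$ components of size greater than $(a/32)^{1/4}$. The size of $M$ therefore exceeds $\frac{an}4(a/32)^{1/4}\ge k$.

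For multisets, a support with $q$ nodes carries $\binom rq\le2^r$ multiplicity vectors of sum at most $r$. So there are at most $16r^42^r\le2^{5r}$ shapes of size at most $r$. Taking $r=\lfloor\frac15\log(a/2)\rfloor$ shows in the same way that the size of $M$ exceeds $\frac{an}{20}\log(a/2)\ge k$.

Case 3 is thus impossible, and Lemma 5 applies. ∎

**Main proof.** A test that subsumes $j$-WL must distinguish $G$ and $H$, by Lemma 6. For multisets, Lemma 7, (3) and $\rho\ge1600$ give

$$k>\frac{j}{60}\log\frac{\rho}{40}\ge\frac{j\log\rho}{120}.$$

For sets, they give

$$k>\frac j{12}\Big(\frac{\rho}{640}\Big)^{1/4}\ge\frac{j\rho^{1/4}}{120}.\qquad∎$$
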